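\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\pr}{\mathbb P}
\newcommand{\ex}{\mathbb E}
\newcommand{\pmin}{\mathsf{p}_{\mathsf{min}}}
\newcommand{\pphi}{\mathsf{p}_{\varphi}}
\newcommand{\Gm}{\mathcal G}
\newcommand{\Gh}{\widehat{\mathcal G}}
\newcommand{\Hm}{\mathcal H}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Pm}{\mathbf P}
\newcommand{\val}{\mathsf{val}}
\newcommand{\win}{\mathsf{win}}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\Guard}{\textsc{Guard}}

\title{Enforcing $\omega$-Regular Properties in Unknown Stochastic Games by Resetting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
A controller enforces an $\omega$-regular property $\varphi$ if, with probability 1, it resets the system finitely often and the last run satisfies $\varphi$. This is known to be possible in unknown finite Markov chains. We consider unknown finite systems that also have an adversarial scheduler and take inputs, that is, turn-based stochastic games. We assume that $\varphi$ has positive value $\pphi$, which is necessary. Without inputs, a single monitor that sees only state labels enforces $\varphi$ in all such systems. With inputs, a single controller that sees states and scheduler actions enforces $\varphi$ with $O((m+\log^*(1/\pmin))^{12}/\pphi)$ expected resets. Here $m$ is the number of moves in the product of the game with a parity automaton for $\varphi$, and $\pmin$ is its least positive probability. The controller knows none of these parameters. With inputs and only labels visible, no such controller exists, even for a B\"uchi property and one unknown probability.
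\end{abstract}

\section{Introduction}

No finite execution reveals whether a run satisfies a liveness property like $\G\F p$. Esparza, K\v{r}et\'insk\'y, Kiefer and Weininger \cite{EKKW} showed that such properties can nevertheless be \emph{enforced} in a system about which nothing is known. Their monitors watch a finite Markov chain and may reset it. If the property $\varphi$ has probability $\pphi>0$, then almost surely (a.s.) there is a last reset, and the run that follows satisfies $\varphi$. Their bold monitor needs about $1/\pphi$ resets, plus a term that can be made to grow arbitrarily slowly in $1/\pmin$. Esparza and Grande \cite{EG} then showed that enforcement is possible when only the labels of the states are visible.

Both works assume that every choice in the system is made by a fixed coin. A randomized protocol, however, runs under a scheduler that follows no known distribution, and a reactive system waits for inputs. The standard model with both features is the stochastic game. We ask whether resets can still replace knowledge of the system in this model, and how many are needed.

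The existing monitors break down as soon as there is a scheduler (Example~\ref{ex:fail}). They rely on the fact that a run of a Markov chain settles in a bottom strongly connected component and keeps visiting all of it. A scheduler can behave in one way for as long as it likes, and then change. Inputs raise a second difficulty. There are exponentially many strategies, and the difference between a good and a useless one may be a single transition of tiny probability that has never been observed. We prove three main results.

\begin{itemize}
\item \emph{A scheduler is no obstacle} (Theorem~\ref{thm:patient}). The \emph{patient monitor} sees only labels. It enforces $\varphi$ against every scheduler in every finite Markov decision process in which $\varphi$ has positive value $\pphi$. If the value is $0$, even full knowledge does not help. As for chains, the expected number of resets is about $1/\pphi$ plus an arbitrarily slowly growing term.

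\item \emph{Inputs cost a polynomial factor} (Theorem~\ref{thm:main}). The \emph{optimistic controller} sees states and scheduler actions, but is given neither the state space, nor the graph, nor a bound on any probability. It enforces $\varphi$ in every finite turn-based stochastic game of positive value, with an expected number of resets in
\[
O\big((m+\log^*(1/\pmin))^{12}/\pphi\big),
\]
where $m$ is the number of moves of the product with a parity automaton. The function $\log^*$ can be replaced by any nondecreasing unbounded function, and disappears if a lower bound on $\pmin$ is known. The shape of the bound is forced: $\Omega(m/\pphi)$ resets can be necessary, and without knowledge of $\pmin$ some dependence on it is unavoidable (Proposition~\ref{prop:lower}).

\item \emph{Inputs and hidden states cannot be combined} (Theorem~\ref{thm:imposs}). There is an eight-state system with one unknown probability $\theta$ in which a controller that sees only labels can enforce a B\"uchi property if it knows $\theta$. Yet every fixed controller of this kind succeeds with probability $0$ for almost every $\theta$.
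\end{itemize}

We also determine the memory needed by deterministic monitors (Theorem~\ref{thm:memory}). On Markov chains, and on decision processes of value 1, the patient monitor uses $h\log\log t+O(1)$ bits in $t$ steps, where $h$ is the level of $\varphi$ in the parity hierarchy. The monitor of \cite{EG} uses logarithmically many bits. The coefficient $h$ is optimal among deterministic label-reading monitors that work for all decision processes of positive value.

The main difficulty lies in the second result. An optimistic learner assumes that the transitions it has not seen lead to success, with the largest probability its data allow. It may then lose a run each time it halves one of these probabilities, so the natural bound contains $\log(1/\pmin)$. We show that only exponentially many values of these probabilities matter, however small $\pmin$ is. Among the resulting hypotheses the controller follows a coordinatewise quantile. This choice is optimistic enough to promise success, and its refutation eliminates an inverse polynomial fraction of all hypotheses.

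Our bounds count resets. The number of steps before the last reset cannot be bounded uniformly over schedulers, even in a known system, because a scheduler may idle in a harmless state for any length of time before it takes a risk.

\paragraph{Related work.}
The closest works are \cite{EKKW,EG}. Monitors with growing timeouts were used by Gondi, Patel and Sistla \cite{GPS} for known hidden Markov chains. Keeping one counter per odd priority is the standard reduction from parity to safety games \cite{BJW}. Our monitor adds a rule that lets the run itself raise the bounds on these counters.

Temporal objectives are in general not PAC-learnable from a number of samples independent of the transition probabilities \cite{ABBJ,YLC}. Existing guarantees use a bound on $\pmin$ \cite{AKW,KPR,MSS} or a parameter that measures time \cite{PST,ACK}, or hold in the limit \cite{PSBC}. For finite-horizon decision processes without an adversary, Li, Wang and Yang \cite{LWY} obtained a number of episodes independent of the horizon, and Zhang, Ji and Du \cite{ZJD} made it polynomial. Like \cite{ZJD}, we estimate frequently seen transitions up to a relative error and redirect the others to a sink. Optimism in games goes back to R-max \cite{BT}, and our elimination argument follows the halving principle \cite{Lit}. To our knowledge, the finite set of hypotheses and the quantile rule are new. The system of Theorem~\ref{thm:imposs} is in the spirit of known probabilistic automata with value 1 \cite{BGB,GO}.

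\paragraph{Appendix.} The proofs of two routine lemmas and of the memory bounds are in Appendix~\ref{app}.

\section{Preliminaries}

We fix a finite alphabet $\Sigma$ and an $\omega$-regular property $\varphi\subseteq\Sigma^\omega$. We write $\log$ for the binary logarithm and BSCC for bottom strongly connected component.

\paragraph{Games.}
A \emph{game} $\Gm=(S,I,A,\Pm,\mu,L)$ has finite nonempty sets of states $S$, \emph{inputs} $I$ and \emph{actions} $A$, an initial distribution $\mu$, and a labelling $L\colon S\to\Sigma$. Every \emph{move} $e=(s,i,a)\in S\times I\times A$ has a distribution $\Pm_e$ on $S$. A \emph{transition} is a pair $(e,s')$ with $\Pm_e(s')>0$. In each step the controller chooses an input, then the \emph{scheduler} chooses an action, and then the next state is drawn. The scheduler may randomize, and knows the whole past, including the input just chosen. If $|I|=1$ the game is a \emph{Markov decision process} (MDP), and if also $|A|=1$ it is a \emph{Markov chain}. Thus the choices in an MDP are adversarial. The least positive probability in $\Pm$ and $\mu$ is denoted $\pmin$.

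\paragraph{Product game.}
We fix a deterministic parity automaton (DPA) for $\varphi$. Its states carry natural numbers called priorities. A run is \emph{good} if the largest priority seen infinitely often is even, and \emph{bad} otherwise. We form the usual product of the game with the DPA, and add an initial state $s_0$ of priority $0$, all of whose moves draw the first state according to $\mu$. (A controller treats this first draw as a move with a fixed action.) The good runs of the product are those that satisfy $\varphi$. Except in examples, $\Gm$ denotes the product, $n$ its number of states, and $m=n|I||A|$ its number of moves.

\paragraph{Values.}
For a strategy $f$ that chooses inputs, $\val^f(\Gm)$ is the infimum over all schedulers of the probability of a good run. The \emph{value} is $\val(\Gm)=\sup_f\val^f(\Gm)$, where $f$ ranges over fully informed strategies. We write $\pphi=\val(\Gm)$. Both players have optimal strategies that are memoryless and deterministic \cite{CJH}.

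A \emph{profile} $\sigma$ selects one move at every state. Let $\win_\sigma(\Gm)$ be the probability of a good run in the resulting Markov chain. For $f\colon S\to I$, the number $\val^f(\Gm)$ is the minimum of $\win_\sigma(\Gm)$ over the profiles that agree with $f$. A positive value is at least $\pmin^n$, since under an optimal profile some simple path leads to a BSCC whose largest priority is even.

\paragraph{Controllers.}
At each step a \emph{controller} either chooses an input or \emph{resets} the game to $s_0$. The resets divide the execution into \emph{attempts}, and $R$ is the number of resets. The scheduler remembers earlier attempts. A controller \emph{enforces} $\varphi$ in $\Gm$ if, against every scheduler, a.s.\ $R<\infty$ and the last attempt is good.

A \emph{black-box} controller knows $\varphi$ and $I$, and sees only labels. From these it can compute the current priority. An \emph{observing} controller also knows $A$, and sees the scheduler's actions and the current state, as an identifier that it can compare with earlier ones. Neither is given $S$, $\Pm$ or $\mu$. A controller for MDPs is called a \emph{monitor}.

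If the scheduler plays optimally in every attempt, then each attempt is an infinite good run with conditional probability at most $\pphi$. So enforcement requires $\pphi>0$, and against this scheduler $\ex(R)\ge 1/\pphi-1$, whatever the controller knows.

\section{The patient monitor}\label{sec:patient}

We begin with systems without inputs.

\begin{example}\label{ex:fail}
Let $\varphi=\G\F p$. An MDP starts with probability $1/2$ in an absorbing state satisfying $p$. Otherwise it starts in $s$, and the scheduler moves freely within $\{s,t\}$, where only $t$ satisfies $p$. The value is $1/2$. On the bad run $s\,t\,s\,s\,s\cdots$ the monitors of \cite{EKKW} keep the good candidate $\{s,t\}$ forever and never reset.

Now let $\varphi=\F\G p$, and let the scheduler choose among the words $p^\omega$ and $p^r(\neg p)p^\omega$ with $r\geq1$. Every run is good. The monitor of \cite{EG} resets if, at one of its checkpoints, the second half of the attempt contains $\neg p$. The scheduler can arrange this in every attempt.
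\end{example}

\paragraph{The guard.}
For an odd priority $c$, a \emph{$c$-request} is a visit to priority $c$, and a \emph{$c$-response} is a visit to a larger priority. Algorithm~\ref{alg:guard} counts the unanswered $c$-requests in $u_c$ and compares them with a budget $d_c$. If the budget is used up but a response comes in time, the budget is doubled. If the count reaches twice the budget, the guard raises an alarm.

\begin{algorithm}[ht]
\caption{$\Guard(b)$, for an integer $b\ge1$}\label{alg:guard}
\begin{algorithmic}[1]
\State $u_c\gets0$ and $d_c\gets b$ for every odd priority $c$
\For{each state of the run, with priority $r$}
  \For{each odd $c<r$}
    \If{$u_c\ge d_c$} $d_c\gets 2d_c$ \EndIf
    \State $u_c\gets 0$
  \EndFor
  \If{$r$ is odd}
    \State $u_r\gets u_r+1$
    \If{$u_r=2d_r$} \textbf{alarm} \EndIf
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:sound}
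$\Guard(b)$ raises an alarm on every bad run.
\end{lemma}
\begin{proof}
Let $c$ be the largest priority seen infinitely often. It is odd. After the last $c$-response, $d_c$ is constant and $u_c$ grows until it reaches $2d_c$. \qed
\end{proof}

In the other direction, the guard loses almost none of the value. The reason is that each budget is put at risk only once, however long the run lasts.

\begin{lemma}\label{lem:guard}
Let $\Mc$ be an MDP with priorities that has at most $n$ states, and whose positive probabilities are at least $q$. Let $\Delta=\lceil 2nq^{-n}\rceil$, and let $Z$ be the set of states from which the value is $0$. The following hold for every scheduler.
\begin{itemize}
\item[(a)] After any history, the probability that $r$ further $c$-requests occur before the next $c$-response and before the next visit to $Z$ is at most $2^{-\lfloor r/\Delta\rfloor}$.
\item[(b)] If $0<\varepsilon<1$ and $b\ge\Delta\lceil\log(\Delta/\varepsilon)\rceil$, then with probability at least $(1-\varepsilon)\val(\Mc)$ the guard $\Guard(b)$ never raises an alarm.
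\end{itemize}
\end{lemma}
\begin{proof}
(a) Start in any state and stop the run at the first state that is in $Z$ or has priority above $c$. Let $X$ be the number of $c$-requests strictly before the stop.

Fix a memoryless deterministic scheduler and make the stopping states absorbing. A state $s\notin Z$ of priority $c$ lies in no BSCC of this chain. Indeed, such a BSCC would contain no stopping state and have largest priority $c$, which would put $s$ in $Z$. So a simple path leads from $s$ to a BSCC, and each visit to $s$ is the last with probability at least $q^n$. Hence $\ex(X)\le nq^{-n}$.

This bound extends to all schedulers. For each discount factor, the expected discounted number of requests is maximized by a memoryless deterministic scheduler \cite[Ch.~6]{Put}, and we let the factor tend to $1$. By Markov's inequality, $\pr[X\ge\Delta]\le1/2$ from every state and under every scheduler. Applying this again after every $\Delta$ requests gives (a).

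\smallskip\noindent
(b) We may assume $\val(\Mc)>0$, so that $\val(\Mc)\ge q^n$. The run avoids $Z$ with probability at least $\val(\Mc)$, because on reaching $Z$ the scheduler could switch to an optimal one.

Fix $c$ and a budget $d=2^ib$. At most once does $u_c$ reach $d$ while $d_c=d$, since the next $c$-response doubles $d_c$. An alarm at this budget needs $d$ further $c$-requests before that response. Put $w=\lfloor b/\Delta\rfloor\ge\log(\Delta/\varepsilon)\geq 1$. At most $n$ priorities occur, so by (a) the probability that the run avoids $Z$ and raises an alarm is at most
\[
n\sum_{i\ge0}2^{-2^iw}\;\le\;2n\,2^{-w}\;\le\;2n\varepsilon/\Delta\;\le\;\varepsilon q^n\;\le\;\varepsilon\,\val(\Mc).
\]
Subtracting gives (b). \qed
\end{proof}

\paragraph{The patient monitor.}
Fix an unbounded sequence $b_1\le b_2\le\cdots$ of positive integers. In its $j$-th attempt the patient monitor runs a fresh copy of $\Guard(b_j)$, and resets at the alarm. It is deterministic and black-box.

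\begin{theorem}\label{thm:patient}
The patient monitor enforces $\varphi$ in every finite MDP with $\pphi>0$. For every scheduler and every $0<\varepsilon<1$,
\[
\ex(R)\le j_{\min}+\frac1{(1-\varepsilon)\pphi},
\]
where $j_{\min}$ is the least $j$ with $b_j\ge\Delta\lceil\log(\Delta/\varepsilon)\rceil$, for $\Delta=\lceil2n\pmin^{-n}\rceil$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:guard}(b), every attempt from the $j_{\min}$-th on is the last with conditional probability at least $(1-\varepsilon)\pphi$. This gives the bound, and so $R<\infty$ a.s. The last attempt is good by Lemma~\ref{lem:sound}. \qed
\end{proof}

If $b_j$ is a tower of $j$ twos, then $j_{\min}=O(\log^*(n/(\varepsilon\pmin)))$.

\paragraph{Memory.}
We view a deterministic black-box monitor as an automaton, with possibly infinitely many \emph{configurations}, that reads labels and outputs ``continue'' or ``reset''. Let $C_t$ be the number of different configurations it visits in the first $t$ steps. Let $h$ be the least number such that some DPA with priorities in $\{0,\ldots,2h+1\}$ recognizes $\varphi$, and let the patient monitor use such a DPA. For example, $h=0$ for $\F\G p$ and $h=1$ for $\G\F p$.

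\begin{theorem}\label{thm:memory}
\begin{itemize}
\item[(a)] On every finite Markov chain with $\pphi>0$, and on every finite MDP with $\pphi=1$ under every scheduler, the patient monitor a.s.\ satisfies $C_t=O((\log t)^h)$. Its configurations can be stored in $h\log\log t+O(1)$ bits.
\item[(b)] There are a finite MDP with $\pphi=1$ and a scheduler for which the following holds. Every deterministic black-box monitor that enforces $\varphi$ in all finite MDPs of positive value a.s.\ satisfies $C_t=\Omega((\log t)^h)$.
\end{itemize}
The hidden constants may depend on the system and on the execution.
\end{theorem}
The proof is in Appendix~\ref{app:memory}.

\section{The optimistic controller}\label{sec:optimistic}

We now allow inputs. Fix a sequence $1\geq q_1\ge q_2\ge\cdots$ of powers of $1/2$, which serve as guesses for $\pmin$. Call an integer $k$ \emph{adequate} for $\Gm$ if $k>m$ and $q_k\le\pmin$. Section~\ref{sec:learner} describes a \emph{learner} with parameter $k$, which works well with high probability if $k$ is adequate. Section~\ref{sec:general} combines the learners into one controller. Throughout, $\pphi>0$.

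We compare games that have an additional absorbing state $\top$ of priority $0$. Every run that reaches $\top$ is good.

\begin{lemma}\label{lem:compare}
Let $\Hm$ and $\Hm'$ be games on $S\cup\{\top\}$, with $|S|\le n$ and initial state $s_0$, that differ only in their transition probabilities $\Pm$ and $\Pm'$. Let $\sigma$ be a profile.
\begin{itemize}
\item[(a)] If $\Pm'_e(s)\le\Pm_e(s)$ for all $e$ and all $s\in S$, then $\win_\sigma(\Hm')\ge\win_\sigma(\Hm)$.
\item[(b)] If $\kappa^{-1}\Pm_e(s)\le\Pm'_e(s)\le\kappa\Pm_e(s)$ for all $e$ and all $s\in S\cup\{\top\}$, then $\win_\sigma(\Hm')\ge\kappa^{-2n}\win_\sigma(\Hm)$.
\end{itemize}
The same inequalities hold for $\val$, and for $\val^f$ with $f\colon S\to I$.
\end{lemma}
Both parts are standard; see Appendix~\ref{app:compare}.

\subsection{Games with known bounds}\label{sec:learner}

The learner with parameter $k$ uses the constants
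\[
N=100k^3,\qquad \lambda=1+1/k,\qquad \Delta_k=2k(2/q_k)^k,\qquad B_k=\Delta_k\lceil\log(2\Delta_k)\rceil .
\]

\paragraph{The model.}
The learner counts the number $v_e$ of times each move $e$ has been played in its attempts. A transition $(e,s)$ is \emph{known} once it has been taken $N$ times in these attempts, and $\tau_{e,s}$ is the value of $v_e$ at that moment. Let $E$ be the set of moves that have a known transition.

For a vector $x\in[0,1]^E$ of \emph{leaks} we define a game $\Gh(x)$. A move $e\in E$ leads to $\top$ with probability $x_e$. With the remaining probability it takes a known transition $(e,s)$, chosen with probability proportional to $1/\tau_{e,s}$. All other moves lead to $\top$. Only $s_0$, $\top$ and targets of known transitions are reachable, so the learner can analyse $\Gh(x)$ without knowing $S$. By Lemma~\ref{lem:compare}(a), all winning probabilities in $\Gh(x)$ are nondecreasing in $x$.

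\paragraph{Hypotheses.}
A \emph{level} is a number $\gamma\in\{1,1/2,\ldots,2^{-B_k}\}$. Let $T=\{0\}\cup\{q_k,2q_k,4q_k,\ldots,1\}$, and let $\mathbf 1_e$ be the unit vector of $e\in E$. For a level $\gamma$, a profile $\sigma$ and a move $e\in E$, define the \emph{threshold}
\[
t_\gamma(\sigma,e)=\min\{t\in T\mid \win_\sigma(\Gh(t\,\mathbf 1_e))\ge\gamma\},
\]
if this set is nonempty. Let $\Theta_\gamma$ consist of $0$ and all these thresholds. A \emph{hypothesis of level $\gamma$} is a vector $x\in\Theta_\gamma^E$ with $\val(\Gh(x))\ge\gamma$. It is \emph{alive} if
\[
x_ev_e\le4kN\qquad\text{for all }e\in E .
\]
Intuitively, $x_e$ is a guess for the probability that $e$ takes an unknown transition. The guess is discarded when $e$ has been played too often for it to be credible.

A profile is a set of moves, so $|\Theta_\gamma|\le1+m2^m$. For adequate $k$ there are therefore at most $4^{k^2}$ hypotheses of each level. This number does not depend on $q_k$.

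\paragraph{The learner.}
The learner repeats the \emph{phase} shown in Algorithm~\ref{alg:phase}. At states that are unreachable in the model, $f$ chooses a fixed default input. If no hypothesis of any level is alive, the phase consists of one attempt with the default input under $\Guard(B_k)$.

\begin{algorithm}[ht]
\caption{One phase of the learner with parameter $k$}\label{alg:phase}
\begin{algorithmic}[1]
\State $\gamma\gets$ the largest level that has an alive hypothesis
\State $H\gets$ the set of alive hypotheses of level $\gamma$
\For{$e\in E$}
 \State $y_e\gets$ the largest $t\in\Theta_\gamma$ such that $x_e\ge t$ for at least $|H|/k$ vectors $x\in H$
\EndFor
\State $f\gets$ an optimal memoryless deterministic strategy of $\Gh(y)$
\Repeat
 \State play one attempt with $f$, and reset when a fresh $\Guard(B_k)$ raises an alarm
\Until{a new transition is known, or $y_ev_e>4kN$ for some $e$}
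\end{algorithmic}
\end{algorithm}

The model changes only when a new transition becomes known. An \emph{epoch} is a maximal sequence of phases that use the same model. For adequate $k$ there are at most $mn+1\le k^2$ epochs.

\begin{lemma}\label{lem:quantile}
Let $k$ be adequate.
\begin{itemize}
\item[(a)] At the start of a phase of level $\gamma$ we have $\val(\Gh(y))\ge\gamma$, and $y_ev_e\le4kN$ for all $e\in E$.
\item[(b)] Every epoch contains at most $2k^3$ phases of each level.
\end{itemize}
\end{lemma}
\begin{proof}
(a) By maximality of $y_e$, fewer than $|H|/k$ vectors $x\in H$ satisfy $x_e>y_e$. As $|E|<k$, some $x\in H$ satisfies $x\le y$ in all coordinates. Hence $\val(\Gh(y))\ge\val(\Gh(x))\ge\gamma$. Maximality also implies that each $y_e$ is the $e$-coordinate of a member of $H$, and this member is alive.

(b) Within an epoch the hypotheses are fixed and the $v_e$ only grow, so a dead hypothesis stays dead. Every phase but the last of the epoch ends with $y_ev_e>4kN$ for some $e$. This kills all $x\in H$ with $x_e\ge y_e$, which form at least a fraction $1/k$ of $H$. So there are at most $1+k\ln(4^{k^2})\le2k^3$ phases of level $\gamma$. \qed
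\end{proof}

\paragraph{Accuracy.}
The learner is \emph{accurate} at a given time if
\begin{itemize}
\item $N/\lambda\le\tau_{e,s}\Pm_e(s)\le\lambda N$ for every known transition $(e,s)$, and
\item $v_e\Pm_e(s)\le\lambda N$ for every unknown transition $(e,s)$.
\end{itemize}
The learner cannot test this. For a given game, accuracy is determined by the history, and once lost it is never regained. The next lemma is proved in Appendix~\ref{app:accurate}.

\begin{lemma}\label{lem:accurate}
If $k$ is adequate, then against every scheduler the probability that the learner ever becomes inaccurate is at most $2^{-k}$.
\end{lemma}

Define $\Gm(x)$ like $\Gh(x)$, but with known transitions chosen with probability proportional to the true $\Pm_e(s)$. If the learner is accurate, then corresponding probabilities of $\Gm(x)$ and $\Gh(x)$ differ by a factor of at most $\lambda^2$. For adequate $k$ we have $\lambda^{4n}\le\exp(4)<55$, and Lemma~\ref{lem:compare}(b) gives
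\begin{equation}\label{eq:55}
\val^f(\Gm(x))/55\;\le\;\val^f(\Gh(x))\;\le\;55\,\val^f(\Gm(x))
\end{equation}
for all $x$ and all $f\colon S\to I$.

We now show that the restriction to thresholds loses only a factor $k$. Let $\gamma^*$ be the largest power of $1/2$ with $\gamma^*\le\pphi/(55k)$. It is a level, because $1/\gamma^*<110k/\pphi\le110k\,q_k^{-k}\le 55\Delta_k\le2^{B_k}$ for adequate $k$.

\begin{lemma}\label{lem:optimism}
If $k$ is adequate and the learner is accurate at the start of a phase, then some hypothesis of level $\gamma^*$ is alive.
\end{lemma}
\begin{proof}
For $e\in E$, let $r_e$ be the total probability of the unknown transitions of $e$. Accuracy gives $r_ev_e\le n\lambda N\le2kN$. Since $r_e=0$ or $r_e\ge q_k$, we can round $r_e$ up to some $z_e\in T$ with $z_e\le2r_e$. Then $z_ev_e\le4kN$.

The game $\Gm(r)$ is $\Gm$ with all unknown transitions redirected to $\top$. By Lemma~\ref{lem:compare}(a), $\val(\Gm(z))\ge\val(\Gm(r))\ge\pphi$. By (\ref{eq:55}), some $f\colon S\to I$ has $\val^f(\Gh(z))\ge k\gamma^*$.

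Round each $z_e$ down to the nearest element $x_e$ of $\Theta_{\gamma^*}$. Then $x_ev_e\le4kN$, and it remains to show that $\win_\sigma(\Gh(x))\ge\gamma^*$ for every profile $\sigma$ that agrees with $f$.

Run $\Gh(0)$ under $\sigma$, and at every use of a move $e\in E$ toss an independent coin that succeeds with probability $z_e$. The probability that the run is good or some coin succeeds is $\win_\sigma(\Gh(z))$. The probability that some coin tossed for $e$ succeeds is at most $\win_\sigma(\Gh(z_e\mathbf 1_e))$. Therefore
\[
k\gamma^*\;\le\;\win_\sigma(\Gh(z))\;\le\;\win_\sigma(\Gh(0))+\sum_{e\in E}\win_\sigma(\Gh(z_e\mathbf 1_e)).
\]
The right-hand side has at most $k$ terms, so one of them is at least $\gamma^*$. If it is the first, we are done by monotonicity. If it is the term of $e$, then $t=t_{\gamma^*}(\sigma,e)$ exists and $t\le z_e$. Since $t\in\Theta_{\gamma^*}$, also $t\le x_e$. Hence $\win_\sigma(\Gh(x))\ge\win_\sigma(\Gh(t\,\mathbf 1_e))\ge\gamma^*$. \qed
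\end{proof}

\paragraph{Progress.}
Consider an attempt in a phase with level $\gamma$, leaks $y$ and strategy $f$. Let $U=1$ if the attempt is never reset, and $U=0$ otherwise. Let $D=1$ if it takes a transition that was unknown at its start, and $D=0$ otherwise. Let $Y$ be the sum of $y_e$ over all its steps that use a move $e\in E$. The \emph{gain} of the attempt is
\[
\Gamma=\big(U+D+\min\{1,Y\}\big)/\gamma .
\]

\begin{lemma}\label{lem:progress}
If $k$ is adequate and the learner is accurate at the start of an attempt, then $\ex(\Gamma)\ge1/110$, conditionally on the history and for every scheduler.
\end{lemma}
\begin{proof}
For the analysis only, toss an independent coin with success probability $y_e$ at every use of a move $e\in E$. A \emph{shadow run} copies the real attempt until a coin succeeds or a transition that was unknown at the start is taken. At that step it jumps to $\top$.

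The shadow run is a run of the following MDP $\Mc$, under a scheduler induced by the real one. Inputs are fixed by $f$, a known transition $(e,s)$ has probability $(1-y_e)\Pm_e(s)$, and the remaining probability goes to $\top$. (If the real attempt is reset before the jump, the shadow run continues in $\Mc$ under an arbitrary scheduler.) By Lemma~\ref{lem:compare}(a), (\ref{eq:55}) and Lemma~\ref{lem:quantile}(a),
\[
\val(\Mc)\;\ge\;\val^f(\Gm(y))\;\ge\;\val^f(\Gh(y))/55\;\ge\;\gamma/55 .
\]
The MDP $\Mc$ has at most $k$ states. Since $y_e\in T$, its positive probabilities are at least $q_k/2$. By Lemma~\ref{lem:guard}(b) with $\varepsilon=1/2$, with probability at least $\gamma/110$ the guard $\Guard(B_k)$ raises no alarm on the shadow run.

In that event, either the shadow run never jumps, and then $U=1$, or it jumps during the real attempt, and then $D=1$ or a coin succeeds during the attempt. Given the real attempt, the probability that one of its coins succeeds is at most $\min\{1,Y\}$. So $\gamma/110\le\ex(U+D+\min\{1,Y\})$. \qed
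\end{proof}

\begin{proposition}\label{prop:learner}
Let $k$ be adequate. After any history that ends between two attempts, and against every scheduler, the expected number of further attempts that the learner starts while accurate is $O(k^{11}/\pphi)$.
\end{proposition}
\begin{proof}
We bound the total gain of these attempts on every execution. By Lemma~\ref{lem:optimism} their levels are at least $\gamma^*$. At most one of them has $U=1$, and at most $mnN\le k^2N$ have $D=1$.

At the start of each attempt of a phase we have $\sum_{e}y_ev_e\le4k^2N$, and this sum is at least the total $Y$ of the earlier attempts of the phase. So the terms $\min\{1,Y\}$ of one phase add up to at most $1+4k^2N$. There are at most $k^2$ epochs, each with at most $2k^3$ phases per level, and $\sum_{\gamma\ge\gamma^*}1/\gamma\le2/\gamma^*$. The total gain is thus at most
\[
\frac{1+k^2N}{\gamma^*}+k^2\cdot2k^3\cdot\frac{2}{\gamma^*}\cdot(1+4k^2N)\;=\;O(k^{10}/\gamma^*)\;=\;O(k^{11}/\pphi).
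\]
Whether an attempt is counted is determined before it starts. By Lemma~\ref{lem:progress}, the expected total gain is therefore at least $1/110$ times the expected number of counted attempts. \qed
\end{proof}

\subsection{General games}\label{sec:general}

The \emph{optimistic controller} maintains one learner for every power of two, each with its own statistics and its own current phase. It gives the $j$-th attempt to the learner whose parameter is the largest power of two dividing $j$. So learner $k$ plays one of every $2k$ consecutive attempts. The results of Section~\ref{sec:learner} apply to each learner, since the attempts of the others merely add to the history.

The controller is deterministic and observing. It is computable if the sequence $(q_k)$ is.

\begin{theorem}\label{thm:main}
Let $\Gm$ be a finite game with $\pphi>0$. Suppose that $q_k\le\pmin$ for some $k$, and let $k_{\min}$ be the least such $k$. Then the optimistic controller enforces $\varphi$ in $\Gm$, and against every scheduler
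\[
\ex(R)\le C\,\frac{(m+k_{\min})^{12}}{\pphi},
\]
where $C$ is an absolute constant. In particular:
\begin{itemize}
\item[(a)] If $1/q_k$ is a tower of $k$ twos, then the controller enforces $\varphi$ in every finite game of positive value, with $\ex(R)=O((m+\log^*(1/\pmin))^{12}/\pphi)$.
\item[(b)] If $q_k$ is a constant lower bound on $\pmin$, then $\ex(R)=O(m^{12}/\pphi)$, however small the bound is.
\end{itemize}
\end{theorem}
\begin{proof}
Let $k_0\le2(m+k_{\min})$ be the least adequate power of two. All larger powers are adequate too. We divide the sequence of all attempts into \emph{stages} $k=k_0,2k_0,4k_0,\ldots$, some of which may be empty. Stage $k_0$ begins with the first attempt. Stage $k$ ends, and stage $2k$ begins, as soon as learner $k$ is inaccurate at the start of an attempt. A learner that has not yet played is accurate, so every attempt belongs to a stage.

If stage $k$ contains $\ell$ attempts of learner $k$, then it contains at most $2k(\ell+1)$ attempts in all. By Proposition~\ref{prop:learner}, its expected length, given that it begins, is $O(k^{12}/\pphi)$. By Lemma~\ref{lem:accurate}, stage $2k$ begins with probability at most $2^{-k}$. So the expected number of attempts is
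\[
O\Big(\frac{k_0^{12}}{\pphi}+\sum_{k\ge k_0}2^{-k}\,\frac{(2k)^{12}}{\pphi}\Big)=O\Big(\frac{k_0^{12}}{\pphi}\Big).
\]
In particular $R<\infty$ a.s. Whichever learner plays the last attempt, its guard raises no alarm, and so the attempt is good by Lemma~\ref{lem:sound}. \qed
\end{proof}

\paragraph{Performance.}
We have not optimized the exponent. The next proposition shows that the size of the game must multiply $1/\pphi$, and that $k_{\min}$ cannot be dropped.

\begin{proposition}\label{prop:lower}
Consider an observing controller, possibly randomized, that enforces $\F p$ in all finite games of positive value with input set $I$ and $|A|=1$.
\begin{itemize}
\item[(a)] For every $0<\rho\le1$ there is such a game with three states and value $\rho$ in which $\ex(R)\ge\frac12\lfloor|I|/(2\rho)\rfloor$.
\item[(b)] $\ex(R)$ is unbounded over such games with two states and value $1$.
\end{itemize}
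\end{proposition}
\begin{proof}
(a) In the initial state, one secret input leads to the goal with probability $\rho$. All other outcomes lead to a dead end. Until the goal is reached, the observations do not depend on the secret. Averaged over the secret, the probability of reaching the goal within $t$ attempts is therefore at most $t\rho/|I|$. For $t=\lfloor|I|/(2\rho)\rfloor$, some secret gives $\pr[R\ge t]\ge1/2$.

(b) We use games that ignore the inputs. Suppose that the game starts with probability $1/2$ each in the goal and in an absorbing non-goal state $s$. The controller must a.s.\ reset all attempts that start in $s$. So for every $r$ there is a $t$ such that, if it sees only $s$, it resets $r$ times within $t$ steps with probability at least $1/2$. Now let the game start in $s$ and move to the goal with probability $\delta>0$ per step, where $(1-\delta)^t\ge1/2$. The value is $1$ and $\ex(R)\ge r/4$. \qed
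\end{proof}

\section{Black-box controllers}\label{sec:blackbox}

It remains to consider inputs when only labels are visible. Suppose that some deterministic finite-memory strategy that reads only labels has positive value. Then a black-box controller that does not know the game can still enforce $\varphi$. It enumerates all pairs of such a strategy $f$ and a number $b$, each pair infinitely often, and plays one attempt with $f$ under $\Guard(b)$ for each. Fixing $f$ yields a finite MDP, so Lemmas~\ref{lem:sound} and~\ref{lem:guard} apply.

The restriction to finite memory cannot be removed, even for controllers that are not computable.

\begin{theorem}\label{thm:imposs}
Let $\varphi=\G\F\,\mathit{ok}$. There are games $\Gm_\theta$, for $0<\theta<1$, with eight states, three inputs and $|A|=1$, that differ only in the bias $\theta$ of one coin and have the following properties.
\begin{itemize}
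\item[(a)] For every $\theta$, some deterministic black-box controller enforces $\varphi$ in $\Gm_\theta$ with $\ex(R)\le1$.
\item[(b)] For every black-box controller, possibly randomized, and for Lebesgue-almost every $\theta$, the probability in $\Gm_\theta$ that $R<\infty$ and the last attempt satisfies $\varphi$ is $0$.
\end{itemize}
\end{theorem}
\begin{proof}
Six states, labelled \emph{wait}, store a counter $z\in\{0,1,2\}$ and a flag. The initial state is labelled \emph{ok}, and behaves like the state with $z=0$ and the flag unset. There is also an absorbing state labelled \emph{fail}. The inputs act as follows.
\begin{itemize}
\item \textsf{toss}: with probability $1-\theta$ (``tails''), set $z$ to $\min\{z+1,2\}$.
\item \textsf{check}: if $z=0$, fail. Otherwise set the flag if $z=1$, and then set $z$ to $0$.
\item \textsf{claim}: if the flag is set, go to the initial state. Otherwise fail.
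\end{itemize}
Unless they fail, \textsf{toss} and \textsf{check} lead to \emph{wait} states.

A \emph{round} is an input word $w$ whose only \textsf{claim} is its last letter. Its checks end blocks of $\ell_1,\ldots,\ell_r$ tosses. The round avoids failure iff every block contains tails and some block contains tails exactly once. Let $g_w(\theta)$ be the probability of this event, and let $F_w(\theta)=\sum_i\theta^{\ell_i}$. Then
\begin{equation}\label{eq:round}
g_w(\theta)\le\prod_i(1-\theta^{\ell_i})\le\exp(-F_w(\theta)),\qquad
g_w(\theta)\le(1-\theta)F_w'(\theta)\le F_w'(\theta).
\end{equation}

\noindent(a) A round with $r=\lceil\theta^{-\ell}/\sqrt\ell\,\rceil$ blocks of length $\ell$ fails with probability at most
\[
r\theta^\ell+\big(1-\ell(1-\theta)\theta^{\ell-1}\big)^r\le\ell^{-1/2}+\theta^\ell+\exp(-(1-\theta)\sqrt\ell\,),
\]
which tends to $0$ as $\ell$ grows. In each attempt the controller plays rounds $w_1,w_2,\ldots$ such that $w_j$ fails with probability at most $2^{-j-1}$, and resets on \emph{fail}. Each attempt is the last with probability at least $1/2$, and then it satisfies $\varphi$.

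\smallskip\noindent(b) Let $0<\delta\le1/2$. If $g_w(\theta)\ge\exp(-\delta)$, then $F_w(\theta)\le\delta$ and $F'_w(\theta)\ge1/2$ by (\ref{eq:round}). Since $F_w$ is nonnegative and nondecreasing, the integral of $F'_w$ over $\{\theta\mid F_w(\theta)\le\delta\}$ is at most $\delta$. So $\{\theta\mid g_w(\theta)\ge\exp(-\delta)\}$ has measure at most $2\delta$, for every round $w$.

Now fix rounds $w_1,w_2,\ldots$. If $\prod_jg_{w_j}(\theta)>0$, then $g_{w_j}(\theta)\ge\exp(-\delta)$ for all large $j$. By Fatou's lemma the set of these $\theta$ has measure at most $2\delta$. As $\delta$ is arbitrary, it is a null set.

Consider a deterministic controller and a sequence of labels observed before the start of some attempt. As long as this attempt does not fail, its labels are determined by its inputs. So its inputs follow one fixed sequence that does not depend on $\theta$. The attempt can be the last and satisfy $\varphi$ only if this sequence consists of infinitely many rounds, all of which avoid failure. This has probability $0$ for almost every $\theta$. There are countably many finite label sequences, which proves (b) for deterministic controllers. A randomized controller is deterministic once its random seed is fixed, and the general case follows by Fubini's theorem. \qed
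\end{proof}

\section{Conclusions}

Enforcement by resetting does not depend on the system being purely probabilistic. In finite systems without inputs, labels suffice against any scheduler whenever the value is positive. In finite turn-based games with visible states and actions, ignorance of the game multiplies the optimal number $1/\pphi$ of attempts by at most a polynomial in the size of the product and in $\log^*(1/\pmin)$. When there are inputs and only labels are visible, one unknown probability can make enforcement impossible.

Three questions remain. The right exponent of $m$ lies between $1$ and $12$. The optimistic controller enumerates exponentially many hypotheses between attempts, and we do not know an efficient implementation. Finally, our polynomial bound uses the visibility of the scheduler's actions, and we have not determined whether visible states alone suffice for it.

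\appendix
\section{Technical Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:compare}}\label{app:compare}

(a) Fix $\sigma$. Draw each step of $\Hm$, say from $e$ to $s$. If $s\in S$, let $\Hm'$ copy it with probability $\Pm'_e(s)/\Pm_e(s)$, and in all other cases let $\Hm'$ go to $\top$. This gives $\Hm'$ the right distribution. Its run either equals the run of $\Hm$ or is good.

(b) Under $\sigma$ the two chains have the same graph, and so the same BSCCs. In each chain, $\win_\sigma$ is the probability of entering a BSCC whose largest priority is even. If $s_0$ lies in a BSCC, the two probabilities are equal. Otherwise let $V\subseteq S$ be the set of states outside all BSCCs. A \emph{forest} is a map $g$ that assigns a successor to each state of $V$ and has no cycle. Its weight is the product, over $s\in V$, of the probability of moving from $s$ to $g(s)$.

By \cite[Ch.~6, Lemma~3.3]{FW}, the probability that the first state outside $V$ is $s'$ equals the total weight of the forests that lead from $s_0$ to $s'$, divided by the total weight of all forests. Passing from $\Hm$ to $\Hm'$ multiplies each weight by a factor between $\kappa^{-n}$ and $\kappa^n$, which proves (b).

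The claims for $\val^f$ and $\val$ follow by taking minima and maxima over profiles. \qed

\subsection{Proof of Lemma~\ref{lem:accurate}}\label{app:accurate}

For every move $e$, draw in advance an infinite sequence of independent samples from $\Pm_e$, hidden from both players. Let the learner's uses of $e$ consume this sequence in order. This does not change the distribution of the execution.

Fix a transition $(e,s)$, put $\pi=\Pm_e(s)$, and let $\tau$ be the position of the $N$-th occurrence of $s$ in the sequence. If $N/\lambda\le\tau\pi\le\lambda N$, then the transition never violates accuracy, because $v_e<\tau$ while it is unknown and $\tau_{e,s}=\tau$ afterwards.

If $\tau\pi<N/\lambda$, then the first $\lfloor N/(\lambda\pi)\rfloor$ samples contain $s$ at least $N$ times, while the mean is at most $N/\lambda$. If $\tau\pi>\lambda N$, then the first $\lfloor\lambda N/\pi\rfloor$ samples contain $s$ at most $N-1$ times, while the mean lies between $\lambda N-1$ and $\lambda N$. In each case a binomial variable with mean at most $2N$ deviates from its mean, in a fixed direction, by at least $d=N/(2k)$. By Bernstein's inequality each case has probability at most
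\[
\exp\Big(-\frac{d^2}{2(2N+d/3)}\Big)\le\exp\Big(-\frac{N}{20k^2}\Big)=\exp(-5k).
\]
There are at most $k^2$ transitions, and $2k^2\exp(-5k)\le2^{-k}$. \qed

\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

(a) Almost surely there is a last attempt, say the $j$-th, and the earlier ones contribute finitely many configurations. The last attempt a.s.\ avoids the set $Z$ of Lemma~\ref{lem:guard}. Indeed, if $\pphi=1$ then every attempt avoids $Z$ a.s., and in a Markov chain an attempt that enters $Z$ is a.s.\ reset, by Lemma~\ref{lem:sound}.

Apply Lemma~\ref{lem:guard}(a) and the Borel--Cantelli lemma to each attempt and each odd $c$. Almost surely, the number of $c$-requests after step $\tau$ and before the next $c$-response or visit to $Z$ is finite for all $\tau$, and below $\Delta\lceil2\log\tau\rceil$ for all large $\tau$. So $u_c=O(\log t)$ during the first $t$ steps of the last attempt. A budget is doubled only after $u_c$ has reached it, so also $d_c=O(\log t)$.

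Since $d_c/b_j$ is a power of two and $u_c<2d_c$, the integer $2d_c+u_c=O(\log t)$ determines the pair $(u_c,d_c)$. For $c=2h+1$ there are no responses, and this integer is bounded. A configuration consists of $j$, a state of the DPA, and these integers. Only $h$ of them are unbounded, which proves (a).

\medskip\noindent
(b) The claim is trivial for $h=0$, so let $h\ge1$. We use the following characterization of the parity hierarchy \cite{Wag,NW}. If no DPA with priorities in $\{0,\ldots,2h-1\}$ recognizes $\varphi$, then every DPA for $\varphi$ has a reachable state with loops labelled by nonempty words $w_1,\ldots,w_{2h}$, such that the largest priority on the loop $w_i$ has the parity of $i$ and increases strictly with $i$. Let $u$ be a nonempty word leading to this state.

The MDP $\Mc$ first emits $u$. Then, repeatedly, the scheduler chooses $\ell\in\{1,\ldots,h\}$, and a fair coin decides whether $w_{2\ell-1}$ or $w_{2\ell}$ is emitted. Almost surely, $w_{2\ell}$ is emitted infinitely often for the largest $\ell$ chosen infinitely often. So $\Mc$ has value $1$.

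For $r\ge1$ we define procedures $\Pi_\ell(r)$ for the scheduler, which also \emph{mark} some positions of the run. The procedure $\Pi_0(r)$ just marks the current position. For $\ell\ge1$, one iteration of $\Pi_\ell(r)$ runs $\Pi_{\ell-1}(r)$ and then chooses $\ell$. The iterations are repeated until the last $r$ of them have all ended with $w_{2\ell-1}$, and only the marks of these $r$ iterations are kept. By induction on $\ell$:
\begin{itemize}
\item $\Pi_\ell(r)$ leaves $r^\ell$ marks. Between any two of them at least one word is emitted, and the largest index of such a word is odd.
\item The expected number of words emitted by $\Pi_\ell(r)$ is at most $2^{(r+2)\ell}-1$, because the expected number of iterations is less than $2^{r+1}$.
\end{itemize}
In every attempt the scheduler runs $\Pi_h(1),\Pi_h(2),\ldots$ in turn. By Markov's inequality and the Borel--Cantelli lemma, a.s.\ the last attempt completes $\Pi_h(r)$ within $2^{O(r)}$ steps. So within $t$ steps it completes $\Pi_h(r)$ for some $r=\Omega(\log t)$.

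It remains to show that the monitor has different configurations at the $r^h$ marks of this call. Suppose that two of them coincide. Let $y$ be the word emitted in the attempt up to the first of the two marks, and $z$ the word between them. After the same earlier attempts, the monitor never resets on $yz^\omega$. But $yz^\omega$ violates $\varphi$, since the largest index of a word in $z$ is odd.

Let $\Mc'$ start with probability $1/2$ in $\Mc$, and with probability $1/2$ in a finite deterministic component that emits $yz^\omega$. Its value is $1/2$. Under the same scheduler, with positive probability $\Mc'$ reproduces the earlier attempts and then enters the new component. So the monitor does not enforce $\varphi$ in $\Mc'$, a contradiction. \qed

\end{document}
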